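# Bayesian model comparison with non-smooth likelihoods: a sharp threshold for the Hyvärinen score in robust linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prequential Hyvärinen score compares Bayesian models without being affected by the normalizing constants of vague priors. It is defined whenever the predictive densities are twice differentiable. We show that this is not enough for consistent model selection, and we find the exact requirement in a class of linear regressions. We assume an intercept, bounded i.i.d. covariates, positive bounded log-concave priors (including flat ones), and a known error density $f=e^{-\rho}$, where $\rho$ is convex, Lipschitz, and has three bounded derivatives in the tails. False models are then always rejected in favor of correct ones. Of two nested correct models, the smaller is selected with probability tending to one if and only if $\int_{-R}^R\omega^6|\hat f(\omega)|^2d\omega=o(\log R)$. For Laplace, quantile and Huber regression this probability tends to $1/2$, although Bayes factors with proper priors are consistent. For quantile regression, the failure extends to the whole family of smooth, translation-invariant, homogeneous local scoring rules of order two. Finally, with flat priors, averaging the batch Hyvärinen score over small subsamples restores consistency for every density in the class, and removes the dependence on the order of the data.

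## 1 Introduction

### 1.1 Bayesian model comparison and smoothness

Under vague priors, a Bayes factor contains a constant that the data do not determine. Dawid and Musio (2015a) proposed to remove it by assessing one-step predictive densities with the score of Hyvärinen (2005),

$$\mathcal H(y,p)=2\Delta\log p(y)+|\nabla\log p(y)|^2 ,$$

which is unchanged when $p$ is multiplied by a constant. One selects the model with the smallest cumulative, or *prequential*, score. They established consistency for Normal linear models.

Shao, Jacob, Ding and Tarokh (2019) made the criterion computable for general models. They proved consistency for non-nested models under strong smoothness assumptions. For nested correct models, they conjectured that under unspecified regularity conditions the smaller model wins by a multiple of $\log T$, where $T$ is the sample size. Jewson and Rossell (2022) obtained nested consistency for a different criterion built from the Hyvärinen score, again for differentiable losses.

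How much smoothness the method needs has remained unclear. Grazian, Masiani and Robert (2015) objected that it cannot be applied to the Laplace distribution. Dawid and Musio (2015b) agreed and asked for the point to be studied. Shao et al. (2019) name twice differentiability of the predictive densities as a price of the method. The question has practical weight, because non-smooth likelihoods underlie robust regression and Bayesian quantile regression (Yu and Moyeed, 2001).

The obstacle turns out not to be the existence of the score. Consider informally a regression with Laplace errors. After $t$ observations, averaging over the posterior rounds off the kink in a window of width $t^{-1/2}$, so the predictive density is twice differentiable. Its second derivative is of order $t^{1/2}$ in that window, and the next observation lands there with probability of order $t^{-1/2}$. For two nested correct models, the difference between the $t$-th scores therefore has variance of order $t^{1/2}$, while its mean is only of order $t^{-1/2}$. After summation, a signal of order $T^{1/2}$ is buried in noise of order $T^{3/4}$.

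We determine exactly when this happens in linear regression with a known convex Lipschitz loss, under the conditions of Section 2.1. The score rejects false models without further smoothness (Theorem 1). It chooses correctly between nested correct models if and only if the error density has three square-integrable derivatives, up to a sub-logarithmic divergence (Theorem 2). Within this class, that is the necessary and sufficient condition for the conjecture of Shao et al. (2019). To our knowledge, no necessary smoothness condition for consistency was previously available.

Section 2 states these two results and gives examples. Section 3 shows that other translation-invariant rules of order two fail in the same way for quantile regression. Section 4 gives a consistent criterion for flat priors that still uses the Hyvärinen score. Section 5 discusses limitations. All proofs are in the supplement that follows.

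### 1.2 Terminology and notation

Following Shao et al. (2019), we call the prequential score $\mathcal H_T(M)$ of a model $M$ its *H-score*. The *H-factor* of $M_1$ against $M_2$ is $\mathrm{HF}_T=\mathcal H_T(M_2)-\mathcal H_T(M_1)$, so positive values favor $M_1$.

The symbols $\mathbb P$ and $\mathbb E$ refer to the data-generating process, and $\Phi$ is the standard Normal distribution function. We write $\|u\|_q$ for Lebesgue norms, $\|u\|_f^2=\int u^2f$, $\hat u(\omega)=\int e^{i\omega y}u(y)\,dy$, and

$$\Lambda_u(R)=\int_{-R}^{R}\omega^6|\hat u(\omega)|^2\,d\omega .$$

The relation $a\asymp b$ means that $a/b$ is eventually bounded above and away from zero. Random variables $X_T$ have *exact order* $s_T$ if both $|X_T|/s_T$ and its reciprocal are bounded in probability.

## 2 H-score for regression with a convex loss

### 2.1 Models and existence of the H-score

The pairs $(x_t,Y_t)\in\mathbb R^d\times\mathbb R$ are i.i.d. A model is a set $M\subseteq\{1,\dots,d\}$ containing $1$. It gives $Y_t$ the conditional density $f(y-x_t^\top\theta)$, where $\theta$ ranges over the space $\mathbb R^M$ of vectors that vanish outside $M$. We use the following conditions.

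**(a)** The density $f=e^{-\rho}$ is known, and $\rho$ is convex and $L$-Lipschitz on $\mathbb R$. We write $\psi$ for the right derivative of $\rho$, and $I=\int\psi^2f$.

**(b)** The covariate $x_t$ is bounded, its first coordinate is $1$, and $Q=\mathbb E[x_tx_t^\top]$ is positive definite. Each prior has a positive, bounded, log-concave density on $\mathbb R^M$, which need not be integrable.

**(c)** Outside a bounded interval, $\rho$ is three times continuously differentiable with bounded derivatives.

Condition (b) covers flat and Normal priors. Condition (c) concerns only the tails and is used only in Theorem 2.

Let $\tau$ be the first time at which $x_1,\dots,x_\tau$ span $\mathbb R^d$. For $t>\tau$, the posterior given the first $t-1$ pairs is proper. The resulting predictive density $p_{M,t}$ of $Y_t$ given $x_t$ is positive and twice continuously differentiable, even when $f$ is not differentiable (Section S1). Hence

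$$\mathcal H_T(M)=\sum_{\tau<t\le T}\mathcal H(Y_t,p_{M,t})$$

is well defined.

### 2.2 Consistency of the H-score against false models

**Theorem 1.** *Assume (a) and (b). Suppose that the true conditional density $p_\star(y|x)$ is positive, bounded, and absolutely continuous in $y$, with $I_\star=\mathbb E[\{\partial_y\log p_\star(Y|x)\}^2]<\infty$. Then $G(\theta)=\mathbb E[\rho(Y-x^\top\theta)-\rho(Y)]$ has a unique minimizer $\theta_M^\star$ on $\mathbb R^M$, and almost surely*

$$\frac{\mathcal H_T(M)}{T}\to D(M)-I_\star,\qquad D(M)=\mathbb E\Big[\big\{\psi(Y-x^\top\theta^\star_M)+\partial_y\log p_\star(Y|x)\big\}^2\Big].$$

The Fisher divergence $D(M)$ vanishes exactly when $M$ is correct, so a correct model eventually beats a false one. This is the conclusion of Theorem 1 of Shao et al. (2019), obtained here with no second derivative of the likelihood.

### 2.3 Consistency of the H-score for nested models

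From now on we also assume the following.

**(d)** $Y_t=x_t^\top\theta^\star+\varepsilon_t$, where $\varepsilon_t\sim f$ is independent of $x_t$.

A model $M$ is then correct when $\theta^\star\in\mathbb R^M$.

**Theorem 2.** *Assume (a)–(d), and let $M_1\subsetneq M_2$ both be correct. Then $\mathbb P(\mathrm{HF}_T>0)\to1$ if and only if*

$$\Lambda_f(R)=o(\log R)\qquad\text{as }R\to\infty. \tag{1}$$

*More precisely:*

*(i) If (1) holds, then $\psi$ is absolutely continuous and, in probability,*

$$\frac{\mathrm{HF}_T}{\log T}\to\kappa=(|M_2|-|M_1|)\,\frac{\int\psi'^2f}{\int\psi^2f}\in(0,\infty).$$

*(ii) If (1) fails, then $\limsup_T\mathbb P(\mathrm{HF}_T<0)>0$.*

*(iii) If $\Lambda_f(R)\asymp R^\beta$ for some $\beta>0$, then $\mathrm{HF}_T$ has exact order $T^{\beta/4}$ and $\mathbb P(\mathrm{HF}_T<0)\to1/2$.*

*In all cases, if the priors are proper, the log-Bayes factor of $M_1$ against $M_2$ equals $\tfrac12(|M_2|-|M_1|)\log T+O_{\mathbb P}(1)$.*

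The function $\Lambda_f$ is bounded exactly when $f'''\in L^2$, so (1) is only slightly weaker than having three derivatives in $L^2$. The equivalence assumes no particular form for the singularities of $f$. When the parameters are orthogonal, $\kappa$ is the constant conjectured by Shao et al. (2019). The expansion of the Bayes factor is the classical one, included for contrast.

### 2.4 Illustration with standard error densities

The densities below satisfy (a) and (c). The variance-gamma law with shape $\eta\ge1$ is that of a difference of two independent $\mathrm{Gamma}(\eta,1)$ variables, so $\hat f(\omega)=(1+\omega^2)^{-\eta}$.

| Error density | Order of $\Lambda_f(R)$ | Behavior of the H-factor |
|---|---|---|
| Laplace, asymmetric Laplace | $R^3$ | order $T^{3/4}$, error probability $\to1/2$ |
| Huber | $R$ | order $T^{1/4}$, error probability $\to1/2$ |
| Variance-gamma, $1\le\eta<7/4$ | $R^{7-4\eta}$ | order $T^{7/4-\eta}$, error probability $\to1/2$ |
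| Variance-gamma, $\eta=7/4$ | $\log R$ | inconsistent |
| Variance-gamma, $\eta>7/4$; logistic | $1$ | consistent, equivalent to $\kappa\log T$ |

In the first row, $|\hat f(\omega)|\asymp\omega^{-2}$. For Huber's density with threshold $k$, the two jumps of $f''$ give $\hat f(\omega)=C\omega^{-3}\sin(k\omega)+O(\omega^{-4})$ with $C\neq0$. For $3/2<\eta\le7/4$, the likelihood itself is twice continuously differentiable, and the H-factor is still inconsistent.

## 3 Other local scoring rules

Parry, Dawid and Lauritzen (2012) and Ehm and Gneiting (2012) describe the homogeneous proper local rules of order two through a concave generator. When the generator $\Gamma$ does not depend on $y$, the rule is

$$S_\Gamma(y,p)=\Gamma(\ell')-\ell'\,\Gamma'(\ell')-\ell''\,\Gamma''(\ell'),\qquad \ell=\log p .$$

We call these rules translation-invariant. The Hyvärinen score corresponds to $\Gamma(z)=-z^2$.

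In quantile regression, $f$ is asymmetric Laplace: $\psi=-\lambda_-$ on $(-\infty,0)$ and $\psi=\lambda_+$ on $[0,\infty)$, with $\lambda_\pm>0$. Every predictive density then has $\ell'\in[-\lambda_+,\lambda_-]$. If $\Gamma$ is affine on this interval, all models receive the same score. The next result covers every other smooth generator.

**Theorem 3.** *Let $f$ be asymmetric Laplace, assume (b) and (d), and let $M_1\subsetneq M_2$ both be correct. Let $\Gamma$ be three times continuously differentiable and not affine on $[-\lambda_+,\lambda_-]$. Then*

$$\sum_{\tau<t\le T}\{S_\Gamma(Y_t,p_{M_2,t})-S_\Gamma(Y_t,p_{M_1,t})\}$$

*has exact order $T^{3/4}$, and is negative with probability tending to $1/2$.*

Rules of higher order need derivatives that these predictive densities can lack. In the intercept-only model with a flat prior, $p''_{M,t}$ has a kink at each past observation.

## 4 H-score averaged over subsamples

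### 4.1 Computation from first derivatives

In this section the priors are flat. For a set $\mathcal S$ of $n$ indices, let $\mathcal V_M=\{(x_i^\top\theta)_{i\in\mathcal S}:\theta\in\mathbb R^M\}$. The marginal likelihood of this subsample and its *batch* score are

$$m_M(y)=\int_{\mathcal V_M}\prod_{i\in\mathcal S}f(y_i-v_i)\,dv,\qquad B_M(\mathcal S)=\mathcal H(Y_{\mathcal S},m_M).$$

Write $\langle\cdot\rangle$ for expectation over $v$ under the normalized integrand, and $\psi_i=\psi(Y_i-v_i)$. Section S5 shows that $m_M$ is twice continuously differentiable and that

$$B_M(\mathcal S)=-2\sum_{i\ne j}\langle\psi_i\psi_j\rangle-\sum_i\langle\psi_i\rangle^2, \tag{2}$$

where the first sum runs over ordered pairs. The posterior identity used by Dawid and Musio (2015a) and Shao et al. (2019) needs a second derivative of the likelihood. Formula (2) does not, so it can be estimated from posterior draws for every loss satisfying (a).

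### 4.2 Consistency of the averaged score

The batch score of the full sample is inconsistent even for Normal errors (Dawid and Musio, 2015a). We use instead

$$\overline{\mathcal H}_{T,n}(M)=\binom Tn^{-1}\sum_{\mathcal S\subseteq\{1,\dots,T\},\ |\mathcal S|=n}B_M(\mathcal S).$$

Averaging over small training samples is an idea borrowed from consistent cross-validation (J. Shao, 1993) and from intrinsic Bayes factors (Berger and Pericchi, 1996).

**Theorem 4.** *Assume (a), (b) and (d), with flat priors. If $n\to\infty$ and $n^3/T\to0$, then with probability tending to one the smallest correct model is the unique minimizer of $\overline{\mathcal H}_{T,n}$.*

The proof rests on an inequality that holds for every $n$. If $M_1\subseteq M_2$ are correct, then

$$\mathbb E[B_{M_2}(\mathcal S)-B_{M_1}(\mathcal S)\mid x_{\mathcal S}]\ \ge\ \frac{\dim\mathcal V_{M_2}-\dim\mathcal V_{M_1}}{\operatorname{Var}(\varepsilon_1)}. \tag{3}$$

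The criterion is symmetric in the observations. If symmetry is not needed, the same proof applies to the average over $\lfloor T/n\rfloor$ disjoint blocks.

## 5 Discussion

In the models studied here, the H-score needs one derivative of the likelihood to reject a false model, and essentially three to choose among correct ones. The Bayes factor needs no additional smoothness for the second task. The failure concerns the exact H-score, so no Monte Carlo effort can remove it. By the bounds in Section S3, a penalty per parameter of order strictly between $T^{3/4}$ and $T$ would also restore consistency, but parsimony would then come from the penalty and not from the score.

Our results assume a known error density, including its scale, and independent observations with bounded covariates. They do not cover unknown scale, non-convex losses or state-space models. Theorems 2–4 concern convergence in probability. We do not claim that the rate $n^3=o(T)$ is optimal. Since the averaged criterion judges models at sample size $n$, it should be expected to miss small effects that a Bayes factor based on all $T$ observations would detect.

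# Supplement: proofs

Constants $c,C>0$ may change from line to line and never depend on $t$ or $T$. Condition (a) gives

$$f(y-z)\le e^{L|z|}f(y),\qquad f'=-\psi f,\qquad f''=\psi^2f\,dy-f\,d\psi. \tag{4}$$

Thus $f''$ is a finite signed measure, $\int\psi f=0$ and $\int f\,d\psi=I$. Being log-concave, $f$ has exponentially decaying tails.

## S1 Posterior and predictive densities

Work under the assumptions of Theorem 1, which hold under (a), (b) and (d). The function $G$ has Hessian

$$\mathbb E\Big[xx^\top\int p_\star(x^\top\theta+v\,|\,x)\,d\psi(v)\Big],$$

which is bounded, continuous and positive definite. Also, $G$ grows linearly along every ray, because $\rho$ does and $Q$ is positive definite. Hence $\theta_M^\star$ exists and is unique.

Let $\nu_t$ be the density of $x_t^\top(\theta-\theta_M^\star)$ under the posterior given $t-1$ observations. Put $p_t=f*\nu_t$ and $\ell_t=\log p_t$, so that $p_{M,t}(y)=p_t(y-x_t^\top\theta^\star_M)$. Marginals and convolutions of log-concave densities are log-concave (Prékopa, 1973). Thus $\nu_t$ is positive and log-concave, hence bounded and continuous. It follows that $p_t''=f''*\nu_t$ is continuous. Moreover $|\ell_t'|\le L$ and $\ell_t''\le0$, so $\|\ell_t''\|_1\le2L$.

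**Lemma 1.** *There are random variables $K_t\ge1$, determined by the first $t-1$ observations, with $\sup_t\mathbb E K_t^q<\infty$ for every $q$, such that on $\{K_t\le t^{1/10}\}$ each posterior is proper and*

$$\nu_t(z)\le K_t\sqrt t\,\exp(-\sqrt t\,|z|/K_t) \tag{5}$$

*for all $z$, all models and all values of $x_t$.*

*Proof.* Write the posterior density of $u=\sqrt t(\theta-\theta_M^\star)$ as proportional to $e^{-\Psi_t(u)}$, with $\Psi_t$ convex and $\Psi_t(0)=0$. Set

$$W_t=C+\sup_\theta t^{-1/2}\Big|\sum_{s<t}\{x_s\psi(Y_s-x_s^\top\theta)+\nabla G(\theta)\}\Big|.$$

Since $\psi$ is monotone and bounded, each coordinate of $x\psi(y-x^\top\theta)$ ranges over a uniformly bounded VC-subgraph class. The supremum of the empirical process over such a class has all moments bounded in the sample size (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). So $W_t$ has bounded moments.

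The log-prior is locally Lipschitz. Hence, for $C$ large, $\Psi_t(u)-tG(\theta_M^\star+u/\sqrt t)$ is $W_t$-Lipschitz on $\{|u|\le\sqrt t\}$. On that ball,

$$\Psi_t(u)\ge c|u|^2-W_t|u|,\qquad |\nabla\Psi_t(u)|\le W_t+C|u|\quad\text{a.e.}$$

We may take $c\le1\le W_t$. Let $r=2W_t/c$ and suppose that $2r\le\sqrt t$. Then $\Psi_t(u)\ge|u|$ for $|u|=r$, and by convexity for all $|u|\ge r$. The minimum of $\Psi_t$ is therefore non-positive and attained in $\{|u|\le r\}$. Integrating over a ball of radius $1/r$ around the minimizer gives $\int e^{-\Psi_t}\ge cr^{-d}e^{-\min\Psi_t}$.

The posterior density of $u$ is thus at most $Cr^de^{-|u|/r}$. Since the first coordinate of $x_t$ is $1$, integrating out the other coordinates bounds the density of $x_t^\top u$ at $z$ by $Cr^{2d}e^{-c|z|/r}$. Take $K_t=CW_t^{2d}$, with $C$ large enough that also $K_t\ge2r$. ∎

**Conventions.** Fix a large $t_0$. Let $\Omega_t=\{K_t\le t^{1/10}\}$ for $t\ge t_0$, and $\Omega_t=\emptyset$ for $t<t_0$. By the Borel–Cantelli lemma, almost surely only finitely many $\Omega_t$ fail. We therefore sum the scores over those $t\le T$ for which $\Omega_t$ holds, which changes them by an almost surely bounded amount. Terms built from $\nu_t$ are set to zero outside $\Omega_t$.

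We write $X_t\lesssim a_t$ when $X_t\le CK_t^Ca_t$ on $\Omega_t$. For deterministic $a_t$ and $X_t\ge0$, this implies $\mathbb E[X_t1_{\Omega_t}]\le Ca_t$.

By (4) and (5), $|p_t/f-1|\le\int(e^{L|z|}-1)\nu_t(z)\,dz\le CK_t^3/\sqrt t$ on $\Omega_t$. Also $|p_t''|\le L^2p_t+2Lf\sup_ze^{L|z|}\nu_t(z)$. Hence on $\Omega_t$,

$$f/2\le p_t\le2f,\qquad |p_t/f-1|\lesssim t^{-1/2},\qquad \|\ell_t''\|_\infty\lesssim\sqrt t. \tag{6}$$

The total variation of a unimodal density is twice its maximum, so (5) also gives

$$|\hat\nu_t(\omega)-1|\lesssim\min(|\omega|/\sqrt t,1),\qquad|\hat\nu_t(\omega)|\lesssim\min(1,\sqrt t/|\omega|). \tag{7}$$

**Proof of Theorem 1.** As in Section 4 of Dawid and Musio (2015a), we split the score into conditional means and a martingale. Since $\int(\ell_t'')^2\le\|\ell_t''\|_\infty\|\ell_t''\|_1\lesssim\sqrt t$ and $p_\star$ is bounded, the $t$-th term has second moment $O(\sqrt t)$. By the martingale strong law, the martingale part is $o(T)$ almost surely.

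Integration by parts shows that, on $\Omega_t$, the conditional mean of the $t$-th term given the first $t-1$ pairs is

$$\mathbb E\big[\{\ell_t'(Y_t-x_t^\top\theta_M^\star)-\partial_y\log p_\star(Y_t|x_t)\}^2\,\big|\,\text{past}\big]-I_\star .$$

By (5), $\ell_t'=-\{(\psi f)*\nu_t\}/p_t$ converges to $-\psi$ at every continuity point of $\psi$, uniformly over $\Omega_t$ and over the value of $x_t$. Dominated convergence gives the limit $D(M)-I_\star$. ∎

Now assume (d) and let $M$ be correct. Let $\Sigma$ be the inverse of the $M\times M$ block of $IQ$, padded with zeros. For a function $\chi$ with $|\chi|\le L$ and $\int\chi f=0$, let $\nu_t^\chi$ be the Normal density with variance $x_t^\top\Sigma x_t/t$ and mean

$$m_t^\chi=\frac1t\,x_t^\top\Sigma\sum_{s<t}x_s\chi(\varepsilon_s).$$

It satisfies (5) with $K_t$ replaced by $C(1+\sqrt t|m_t^\chi|)$, whose moments are bounded uniformly in $t$ and $\chi$.

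**Lemma 2.** *The variables $e_t^\chi=1_{\Omega_t}\int(1+\sqrt t|z|)\,|\nu_t-\nu^\chi_t|\,dz$ have uniformly bounded moments of every order. These moments tend to zero as $t\to\infty$ and $\|\chi-\psi\|_f\to0$.*

*Proof.* We use the standard convexity argument (Pollard, 1991; Hjort and Pollard, 1993). Let $S_t=t^{-1/2}\sum_{s<t}x_s\psi(\varepsilon_s)$. For fixed $u$, the mean of $\Psi_t(u)+u^\top S_t$ tends to $Iu^\top Qu/2$, because $\nabla^2G(\theta^\star)=IQ$. Its variance is at most $C\,\mathbb E\{\psi(\varepsilon_1+C/\sqrt t)-\psi(\varepsilon_1-C/\sqrt t)\}^2$, which tends to zero.

Random convex functions that converge pointwise in probability to a deterministic limit converge uniformly on compact sets in probability (Pollard, 1991). Together with $\Psi_t(u)\ge|u|$ for $|u|\ge r$, this gives

$$\int_{\mathbb R^M}\big|e^{-\Psi_t(u)}-e^{u^\top S_t-Iu^\top Qu/2}\big|\,du\to0\quad\text{in probability}. \tag{8}$$

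Hence $\|\nu_t-\nu_t^\psi\|_1\to0$ in probability. Also $\mathbb E\,t(m_t^\chi-m_t^\psi)^2\le C\|\chi-\psi\|_f^2$. The envelope (5) and the Cauchy–Schwarz inequality allow the weight $1+\sqrt t|z|$ to be inserted, and they bound all moments of $e_t^\chi$. Uniform integrability completes the proof. ∎

By (8), the logarithm of the marginal likelihood divided by the true likelihood is $-\frac12|M|\log T+O_{\mathbb P}(1)$. This proves the statement about Bayes factors in Theorem 2.

## S2 A conditional central limit theorem

The variance of the H-factor remains random in the limit, so its sign requires care. We condition on a coarse version of the errors. This nearly determines the posteriors, while the fine positions of the errors, which drive the noise, remain independent.

Subscripts $1$ and $2$ refer to correct models $M_1\subsetneq M_2$. Fix a compact interval $J$. For each $T$, partition $\mathbb R$ into cells of length $h_T\to0$, with $J$ a union of cells. Let $\Pi$ denote conditional expectation given the cell under $f$, and take $\chi=\Pi\psi$. Since $\psi$ is bounded and monotone, $\|\chi-\psi\|_f\to0$.

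Let $q(x)=x^\top(\Sigma_2-\Sigma_1)x$. As $\mathbb Eq(x_t)=(|M_2|-|M_1|)/I>0$, there is $q_0>0$ with $\pi_0=\mathbb P(q(x_t)\ge q_0)>0$. For $R\geq1$ put

$$\Delta_t=\sqrt t\,(m^\chi_{2,t}-m^\chi_{1,t}),\qquad E_t(R)=\{q(x_t)\ge q_0,\ 1/R\le|\Delta_t|\le R\}.$$

**Lemma 3.** *For $t\le T$, let $\zeta_t$ be a random function determined by $x_1,\dots,x_t$ and the cells of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Suppose that, along a sequence of values of $T$, $s_T\to\infty$ and the following hold.*

1. *$\sum_t\mathbb E\|\zeta_t\|_f^2=O(s_T^2)$ and $\sum_t\mathbb E\int\zeta_t^4f=o(s_T^4)$.*
2. *$\sum_t\mathbb E\|\Pi\zeta_t\|_f^2=o(s_T^2)$.*
3. *For each $R$ there is $c_R>0$ with $\|\zeta_t\|_f^2\ge c_Rw_t1_{E_t(R)}-r_t$. Here $r_t\ge0$ satisfies $\sum_t\mathbb Er_t=o(s_T^2)$, and the deterministic weights $w_t\ge0$ satisfy $\sum_tw_t\asymp s_T^2$ and $\sum_tw_t^2=o(s_T^4)$.*

*Then $U_T=s_T^{-2}(1+\sum_t\|\zeta_t\|_f^2)$ has exact order $1$. Moreover, any $N_T=\sum_t\{\zeta_t(\varepsilon_t)-\int\zeta_tf\}+o_{\mathbb P}(s_T)$ satisfies, along the sequence,*

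$$\sup_a\big|\mathbb P(N_T<as_T)-\mathbb E\,\Phi(a/\sqrt{U_T})\big|\to0. \tag{9}$$

*Proof.* Condition 1 gives $U_T=O_{\mathbb P}(1)$. For the lower bound, note that $\Sigma_i(IQ)\Sigma_j=\Sigma_{\min(i,j)}$. Hence, given $x_t=x$, the law of $\Delta_t$ tends to $\mathcal N(0,q(x))$ as $t,T\to\infty$. The probability that $q(x_t)\ge q_0$ while $E_t(R)$ fails therefore has a limit $\epsilon(R)$, and $\epsilon(R)\to0$ as $R\to\infty$.

By Chebyshev's inequality, the indices with $q(x_t)\ge q_0$ carry a fraction $\pi_0+o_{\mathbb P}(1)$ of the total weight. Any bounded number of indices carries a vanishing fraction. By Markov's inequality, the indices at which $E_t(R)$ holds then carry a fraction at least $\pi_0/3$, with probability at least $1-2\epsilon(R)/\pi_0-o(1)$. Condition 3 now gives $1/U_T=O_{\mathbb P}(1)$.

Let $\zeta_t^\circ=\zeta_t-\Pi\zeta_t$. The martingale $\sum_t\{\Pi\zeta_t(\varepsilon_t)-\int\zeta_tf\}$ has variance $o(s_T^2)$ by condition 2. Hence $N_T=\sum_t\zeta_t^\circ(\varepsilon_t)+o_{\mathbb P}(s_T)$.

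Condition on all covariates and all cells up to time $T$. The functions $\zeta_t^\circ$ and the variable $U_T$ are then fixed, and the $\zeta_t^\circ(\varepsilon_t)$ are independent and centered. Their total conditional variance is $\sum_t\Pi[(\zeta_t^\circ)^2](\varepsilon_t)$. Unconditionally, this sum differs from $\sum_t\|\zeta_t^\circ\|_f^2$ by a martingale with variance at most $16\sum_t\mathbb E\int\zeta_t^4f=o(s_T^4)$. By condition 2, it therefore equals $s_T^2\{U_T+o_{\mathbb P}(1)\}$.

The conditional fourth moments sum to $o_{\mathbb P}(s_T^4)$. Lyapunov's theorem, applied conditionally, gives (9). The $o_{\mathbb P}(s_T)$ terms are harmless because $1/U_T=O_{\mathbb P}(1)$. ∎

## S3 Proof of Theorem 2

**Step 1: localization.** Choose $r$ such that (c) holds outside $[-r,r]$. Let $g$ be $f$ times a smooth non-negative cutoff that equals $1$ on $[-2r,2r]$ and vanishes outside $[-3r,3r]$. Put $J=[-4r,4r]$.

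The function $f-g$ and its first three derivatives are bounded by $Cf$. This gives $|\Lambda_g^{1/2}-\Lambda_f^{1/2}|\le C$ and, by (4) and (5),

$$|(f-g)^{(i)}*\nu_t-(f-g)^{(i)}|\lesssim f/\sqrt t\qquad(i=1,2). \tag{10}$$

Since $g''$ is a finite measure, $|\hat g(\omega)|\le C/(1+\omega^2)$. For $y\notin J$ we have $|g^{(i)}*\nu_t(y)|\le C\sup_{|z|\ge|y|/4}\nu_t(z)$, so (5) yields

$$\int_{J^c}(g^{(i)}*\nu_t)^2/f\lesssim1/t\qquad(i=1,2). \tag{11}$$

The same pointwise bound gives $\mathbb E\int_{J^c}(g''*\nu^\chi_t)^2\le C/t$.

With $v=\omega^2/t$, define

$$\alpha_t=\frac1t+\int\omega^2\min(v,1)\,|\hat g|^2d\omega,\qquad\gamma_t=\frac1t+\int\omega^4\min(v,v^{-3/4})\,|\hat g|^2d\omega,$$

and let $A_T=\sum_{t\le T}\alpha_t$ and $V_T=\sum_{t\le T}\gamma_t$. These will bound the drift and the variance of the H-factor.

**Step 2: decomposition.** On $J$, the density $f$ is bounded above and away from zero. Plancherel's identity, (7), (10) and (11) give

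$$\int(p_t'-f')^2/f\lesssim\alpha_t,\qquad\int(p_t'')^2/f\lesssim t\alpha_t .$$

Since $\ell_t'+\psi=\{p_t'-f'+\psi(p_t-f)\}/p_t$, (6) implies $\|\ell_t'+\psi\|_f^2\lesssim\alpha_t$. Since $\mathcal H(\cdot,p_t)=2p_t''/p_t-(\ell_t')^2$, it also implies

$$\|\mathcal H(\cdot,p_t)-2p_t''/f+\psi^2\|_f^2\lesssim\alpha_t .$$

Apply this to both models, and use (10) and (11) again. With $\delta_t=\nu_{2,t}-\nu_{1,t}$ and $\xi_t=2\cdot1_J\,(g''*\delta_t)/f$, we obtain

$$\|\mathcal H(\cdot,p_{2,t})-\mathcal H(\cdot,p_{1,t})-\xi_t\|_f^2\lesssim\alpha_t,\qquad\|\xi_t\|_f^2\lesssim\gamma_t,$$

where the second bound comes from (7).

Given $x_t$ and the past, the $t$-th term of the H-factor has mean $\mu_t=\|\ell_{2,t}'+\psi\|_f^2-\|\ell_{1,t}'+\psi\|_f^2$. Orthogonality of martingale increments gives

$$\mathrm{HF}_T=\sum_{t\le T}\mu_t+\sum_{t\le T}\Big\{\xi_t(\varepsilon_t)-\int\xi_tf\Big\}+O_{\mathbb P}(\sqrt{A_T}). \tag{12}$$

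The first sum is $O_{\mathbb P}(A_T)$ and the second is $O_{\mathbb P}(\sqrt{V_T})$.

**Step 3: the drift.** We claim that if $\int\omega^4|\hat g|^2<\infty$, then

$$\sum_{t\le T}\mu_t=\kappa\log T+o_{\mathbb P}(\log T). \tag{13}$$

In this case $f''\in L^2(1/f)$, so $\psi$ is absolutely continuous and $\psi'=\psi^2-f''/f\in L^2(f)$. Translations are strongly continuous on $L^2(1/f)$, and translation by $z$ has norm at most $e^{L|z|/2}$. Hence the map

$$z\mapsto\{f'(\cdot-z)+\psi\,f(\cdot-z)\}/f\in L^2(f)$$

has norm at most $C|z|e^{L|z|}$ and has derivative $\psi'$ at $z=0$.

Its integral against $\nu_t$ is $(\ell_t'+\psi)p_t/f$. By (5), (6) and Lemma 2 with $\chi=\psi$, it follows for each of the two models that

$$\mathbb E\,\Big|\,t\|\ell_t'+\psi\|_f^2\,1_{\Omega_t}-\|\psi'\|_f^2X_t\Big|\to0,\qquad X_t=t\,(m_t^\psi)^2 .$$

Here $\mathbb EX_t\to I\operatorname{tr}(\Sigma Q\Sigma Q)=|M|/I$.

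For $s<t$, deleting the first $s$ summands of $m_t^\psi$ makes $X_t$ independent of $X_s$, and changes it by at most $C\sqrt{s/t}$ in $L^2$. So $|\operatorname{Cov}(X_s,X_t)|\le C\sqrt{s/t}$, and $\sum_{t\le T}X_t/t$ has variance $O(\log T)$. This proves (13). Finally, $\kappa>0$ because $\psi$ is not constant.

**Step 4: dyadic bounds and part (i).** Let $a_0=\Lambda_g(1)>0$ and $a_k=\Lambda_g(2^k)-\Lambda_g(2^{k-1})$ for $k\geq1$. The decay of $\hat g$ gives $a_k\le C8^k$. For $4^n\le T<4^{n+1}$, define

$$s_T^2=b_n=\sum_{m=0}^n\Lambda_g(2^m)=\sum_{k=0}^n(n-k+1)a_k .$$

Consider a frequency $\omega$ in the $k$-th block. If $k\le n$, the sums over $t\le T$ of $\min(v,1)$ and of $\min(v,v^{-3/4})$ are at most $C\omega^2(n-k+1)$. If $k>n$, they are at most $T$ and $T^{7/4}|\omega|^{-3/2}$ respectively. Since $4^{7/4}>11$,

$$A_T\le C\sum_{k\le n}(n-k+1)4^{-k}a_k+C\sum_{k>n}4^{n-2k}a_k,\qquad V_T\le Cb_n+C\sum_{k>n}11^{\,n-k}a_k. \tag{14}$$

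Under (1), we have $a_k=o(k)$ and $b_n=o(n^2)$. Then Step 3 applies, $A_T=O(\log T)$ and $V_T=o(\log^2T)$. Part (i) follows from (12) and (13).

**Step 5: the fluctuations.** We claim that along any sequence $T\to\infty$ with

$$V_T=O(s_T^2),\qquad A_T=O(s_T), \tag{15}$$

the conclusions of Lemma 3 hold for $N_T=\mathrm{HF}_T-\sum_{t\le T}\mu_t$. Take

$$h_T\asymp s_T^{-1/4},\qquad\delta^\chi_t=\nu_{2,t}^\chi-\nu_{1,t}^\chi,\qquad\zeta_t=2\cdot1_J\,(g''*\delta_t^\chi)/f .$$

For a variable $\tilde K_t$ with uniformly bounded moments, the Normal characteristic functions satisfy

$$|\hat\delta^\chi_t(\omega)|\le\tilde K_t\sqrt v\,e^{-cv}. \tag{16}$$

*Approximation.* Let $e_t=e_{1,t}^\chi+e_{2,t}^\chi$. On $\Omega_t$, the difference $|\hat\delta_t-\hat\delta_t^\chi|$ is at most $e_t\min(\sqrt v,1)$. It is also at most $C(K_t+\tilde K_t)/\sqrt v$. Its square is therefore at most $e_t^2v$ for $v\le1$, and at most $Ce_t^{1/2}(K_t+\tilde K_t)^{3/2}v^{-3/4}$ for $v\ge1$.

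Using Lemma 2 on $\Omega_t$, and (16) outside it, we get $\mathbb E\|\xi_t-\zeta_t\|_f^2\le\epsilon_{t,T}\gamma_t$. Here $\epsilon_{t,T}$ is bounded and tends to zero as $t,T\to\infty$. The sum over $t$ is $o(s_T^2)$, so by (12) $N_T$ has the form required in Lemma 3.

*Condition 1.* By (16), $\|\zeta_t\|_f^2\le C\tilde K_t^2\gamma_t$. Fourier inversion and the Cauchy–Schwarz inequality give $\|\zeta_t\|_\infty^2\le C\tilde K_t^2\sqrt t\,\gamma_t$. Since $\gamma_s\ge\gamma_t/2$ for $t/2\le s\le t$, we have $t\gamma_t\le4V_T$. Hence

$$\sum_t\mathbb E\int\zeta_t^4f\le C\sum_t\sqrt t\,\gamma_t^2\le CV_T\sum_t\gamma_t/\sqrt t=o(s_T^4).$$

*Condition 2.* Let $F=g'*\delta_t^\chi$. On a cell $[y,y+h_T]\subset J$, the value of $\Pi\zeta_t$ is $2\{F(y+h_T)-F(y)\}/\int_y^{y+h_T}f$. Also $F(y)^2\le\int_y^{y+h_T}(F^2/h_T+2|FF'|)$. Summing over cells gives

$$\|\Pi\zeta_t\|_f^2\le Ch_T^{-2}\|F\|_2^2+Ch_T^{-1}\|F\|_2\|F'\|_2 .$$

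By (16), $\mathbb E\|F\|_2^2\le C\alpha_t$ and $\mathbb E\|F'\|_2^2\le C\gamma_t$. The expected sum over $t$ is therefore at most $Ch_T^{-2}A_T+Ch_T^{-1}\sqrt{A_TV_T}=O(s_T^{7/4})$.

*Condition 3.* On $E_t(R)$, we have $|\hat\delta_t^\chi(\omega)|^2\ge c_Rv$ whenever $v\le4$. To see this, note that the two characteristic functions have moduli bounded below in this range.

- If $\sqrt v\le1/R$, their phases differ by $\sqrt v|\Delta_t|\in[\sqrt v/R,1]$.
- If $1/R\le\sqrt v\le2$, their moduli differ by at least $cq_0v$.

Set $w_t=\Lambda_g(2^m)/t$ for $4^{m-1}<t\le4^m$ and $1\le m\le n$, and $w_t=0$ otherwise. Plancherel's identity gives the inequality of condition 3, with $r_t=C\int_{J^c}(g''*\delta_t^\chi)^2$. By Step 1, $\sum_t\mathbb Er_t\le CA_T=o(s_T^2)$. Finally $\sum_tw_t\asymp b_n$, and $\sum_tw_t^2\le b_n\sum_tw_t/t=o(b_n^2)$. This proves the claim.

**Step 6: part (iii).** Necessarily $\beta\le3$. We have $a_k\le C2^{\beta k}$ and $b_n\asymp2^{\beta n}$, so $s_T\asymp T^{\beta/4}$. By (14), $V_T=O(s_T^2)$ and $A_T\le Cn^22^{n\max(\beta-2,0)}=o(s_T)$. Thus the drift is negligible, and (9) holds for $\mathrm{HF}_T$ itself along all $T$. Taking $a=0$ gives the limit $1/2$. Since $U_T$ has exact order $1$, $\mathrm{HF}_T$ has exact order $s_T$.

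**Step 7: part (ii).** Suppose that (1) fails. Since $b_{2m}\ge m\Lambda_g(2^m)$, we have $\limsup b_n/n^2>0$. We select sample sizes by a one-sided version of the classical device of Pólya peaks.

Given $n_0\ge1$, let $n$ maximize $9^{-n}b_n$ over $n\ge n_0$. A maximizer exists because $b_n\le C8^n$. It satisfies

$$b_n/n^2\ge b_{n_0}/n_0^2,\qquad b_n/2^n\ge b_{n_0}/2^{n_0},\qquad a_k\le b_k\le9^{k-n}b_n\quad(k>n).$$

By (14), $V_T=O(s_T^2)$ at $T=4^n$, uniformly in $n_0$. There are two cases.

*Case 1: $b_m\le2^m$ for all large $m$.* Then Step 3 applies and $A_T=O(\log T)$. Let $n_0\to\infty$ with $b_{n_0}\ge cn_0^2$. Along the resulting sample sizes $\log T=O(s_T)$, so (15) holds. By (9) and (13),

$$\mathbb P(\mathrm{HF}_T<0)=\mathbb E\,\Phi\Big(-\frac{\kappa\log T}{s_T\sqrt{U_T}}\Big)+o(1).$$

This is bounded away from zero because $1/U_T=O_{\mathbb P}(1)$.

*Case 2: $b_m>2^m$ for infinitely many $m$.* Take $n_0$ among these values, so that $s_T\ge2^{n/2}$. In the bound (14) for $A_T$, use $a_k\le C8^k$ for $k\le n/4$. For $k>n/4$, use

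$$a_k\le C8^{k/2}\sqrt{a_k}\le C8^{k/2}\,3^{\max(k-n,0)}s_T .$$

Since $3\sqrt8<16$, this gives $A_T\le Cn2^{n/4}+Cn2^{-n/8}s_T=o(s_T)$. As in Step 6, $\mathbb P(\mathrm{HF}_T<0)\to1/2$ along these sample sizes. ∎

## S4 Proof of Theorem 3

Let $\lambda=\lambda_-+\lambda_+$ and $k_t(y)=\exp\{-\sqrt t|y|/(2K_t)\}$. Write $F_\nu$ for the distribution function of a density $\nu$, and set $P_t(y)=\int_{z\le y}f(y-z)\nu_t(z)\,dz/p_t(y)$. By (4),

$$\ell_t'=\lambda_--\lambda P_t,\qquad\ell_t''=\lambda^2P_t(1-P_t)-\lambda f(0)\,\nu_t/p_t .$$

By (4)–(6), $|f(y-z)/p_t(y)-1|\,\nu_t(z)\lesssim k_t(z)$ for all $y$ and $z$. Integrate this over $z\le y$ when $y\le0$, and over $z>y$ when $y>0$. Use it also at $z=y$. Together with (5), this gives

$$|P_t-F_{\nu_t}|\lesssim k_t/\sqrt t,\qquad|\ell_t'+\psi|\lesssim k_t,\qquad|\ell_t''+\lambda\nu_t|\lesssim k_t .$$

Define $\Xi[\nu]=\lambda\,\nu\,\Gamma''(\lambda_--\lambda F_\nu)$. Take $J=[-1,1]$ and $\xi_t=1_J(\Xi[\nu_{2,t}]-\Xi[\nu_{1,t}])$. The function $\Gamma''$ is Lipschitz on $[-\lambda_+,\lambda_-]$, and $\nu_t\lesssim k_t$ outside $J$. Hence

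$$|S_\Gamma(\cdot,p_{2,t})-S_\Gamma(\cdot,p_{1,t})-\xi_t|\lesssim k_t .$$

The integral $\int\Xi[\nu]=\Gamma'(\lambda_-)-\Gamma'(-\lambda_+)$ does not depend on $\nu$. Since $f$ is Lipschitz, (5) gives $|\int\xi_tf|\lesssim t^{-1/2}$. Also $\int k_tf\lesssim t^{-1/2}$. The difference of the cumulative scores is therefore

$$\sum_{t\le T}\Big\{\xi_t(\varepsilon_t)-\int\xi_tf\Big\}+O_{\mathbb P}(\sqrt T).$$

We apply Lemma 3 with $s_T=T^{3/4}$, $h_T\asymp T^{-1/4}$ and $\zeta_t=1_J(\Xi[\nu^\chi_{2,t}]-\Xi[\nu^\chi_{1,t}])$. We have $\|\zeta_t\|_\infty\le C\sqrt t$ and $\|\zeta_t\|_1\le C$. It follows that

$$\|\zeta_t\|_f^2\le C\sqrt t,\qquad\int\zeta_t^4f\le Ct^{3/2},\qquad\|\Pi\zeta_t\|_f^2\le C/h_T,$$

which gives conditions 1 and 2.

On $\Omega_t$, $\|\xi_t-\zeta_t\|_1\le C(e^\chi_{1,t}+e^\chi_{2,t})$ and $\|\xi_t-\zeta_t\|_\infty\lesssim\sqrt t$. By Lemma 2, $\sum_t\mathbb E\|\xi_t-\zeta_t\|_f^2=o(s_T^2)$, so $\xi_t$ may be replaced by $\zeta_t$.

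For condition 3, rescaling shows that $t^{-1/2}\|\Xi[\nu_{2,t}^\chi]-\Xi[\nu_{1,t}^\chi]\|_2^2$ is a fixed continuous function of $(\Delta_t,\ x_t^\top\Sigma_1x_t,\ x_t^\top\Sigma_2x_t)$. It is positive whenever the two variances differ. Otherwise, by integration, the continuous function $y\mapsto\Gamma'(\lambda_--\lambda\Phi(y))$ would be invariant under an affine contraction. It would then be constant, making $\Gamma$ affine on $[-\lambda_+,\lambda_-]$.

By compactness, the rescaled squared norm is at least some $c_R>0$ on $E_t(R)$. The part of the squared norm outside $J$ has expectation at most $C/t$, by the envelope for $\nu_t^\chi$. So condition 3 holds with $w_t=\sqrt t$, and (9) proves the theorem. ∎

## S5 Proofs for Section 4

**Proof of (2).** Write $m=m_M$. Since $\mathcal V_M$ contains the constant vectors, for each $y$ and almost every $v$ no $y_i-v_i$ is a discontinuity of $\psi$. Dominated convergence, justified by (4), gives the continuous derivatives

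$$\partial_im=-m\langle\psi_i\rangle,\qquad\partial_i\partial_jm=m\langle\psi_i\psi_j\rangle\quad(i\ne j).$$

The function $m$ is invariant under adding a constant to all coordinates, so $\partial_im=-\sum_{j\ne i}\partial_jm$. The right side is continuously differentiable in $y_i$, and thus $\partial_i^2m=-m\sum_{j\ne i}\langle\psi_i\psi_j\rangle$. Substituting in $\mathcal H=2\Delta m/m-|\nabla m/m|^2$ gives (2). ∎

**Proof of (3).** Condition on the covariates, and let $M$ be correct. Let $\varepsilon^\perp_M$ be the projection of $\varepsilon=\varepsilon_{\mathcal S}$ onto $\mathcal V_M^\perp$. Given $\varepsilon_M^\perp$, the vector $\varepsilon$ has density proportional to $\prod_if(\varepsilon_i)$ on $\varepsilon_M^\perp+\mathcal V_M$. This is also the law of $Y_{\mathcal S}-v$ under $\langle\cdot\rangle$, an identity that goes back to Pitman (1939).

Put $\sigma_M=\mathbb E[(\psi(\varepsilon_i))_i\mid\varepsilon_M^\perp]=-\nabla\log m_M(Y_{\mathcal S})$. The $\psi(\varepsilon_i)$ are independent, bounded and centered, so (2) and Jensen's inequality give

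$$\mathbb EB_M=-\mathbb E|\sigma_M|^2,\qquad\mathbb EB_M^2\le Cn^2. \tag{17}$$

For correct $M_1\subseteq M_2$, the vector $\sigma_{M_2}$ is a conditional expectation of $\sigma_{M_1}$. Hence $\mathbb E(B_{M_2}-B_{M_1})=\mathbb E|\sigma_{M_1}-\sigma_{M_2}|^2$.

Let $u$ be a unit vector in $\mathcal V_{M_2}\cap\mathcal V_{M_1}^\perp$. Then $u^\top\sigma_{M_2}=0$, because $m_{M_2}$ is constant along $u$. Also $u^\top\varepsilon$ is a function of $\varepsilon^\perp_{M_1}$, so

$$\operatorname{Cov}(u^\top\sigma_{M_1},u^\top\varepsilon)=\sum_iu_i^2\int y\,\psi(y)f(y)\,dy=1 .$$

By the Cauchy–Schwarz inequality, $\mathbb E(u^\top\sigma_{M_1})^2\ge1/\operatorname{Var}(\varepsilon_1)$. Summing over an orthonormal basis of such vectors gives (3). ∎

**Proof of Theorem 4.** The variance of a U-statistic of order $n$ on $T$ observations is at most $n/T$ times the variance of its kernel (Hoeffding, 1948). Let $M^\star$ be the smallest correct model.

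Suppose first that $M\supsetneq M^\star$. By (17), $\overline{\mathcal H}_{T,n}(M)-\overline{\mathcal H}_{T,n}(M^\star)$ has variance at most $Cn^3/T$, which tends to zero. The design of a subsample has full rank with probability tending to one. By (3), the mean of the difference is therefore at least $\{1-o(1)\}/\operatorname{Var}(\varepsilon_1)$. So $M^\star$ beats $M$ with probability tending to one.

For an arbitrary $M$, (2) gives $|B_M|\le2L^2n^2$. Hence $\overline{\mathcal H}_{T,n}(M)/n$ also has variance at most $Cn^3/T$. Exchangeability and integration by parts in the last coordinate show that its mean is

$$\mathbb E\{\partial_n\log m_M(Y_{1:n})+\psi(\varepsilon_n)\}^2-I .$$

The integrand is bounded by $4L^2$, and $m_M(Y_{1:n-1},\cdot)$ is proportional to $p_{M,n}$ on $\Omega_n$. By the proof of Theorem 1, the mean tends to $D(M)-I$. Since $D(M)>0=D(M^\star)$ for every false $M$, the model $M^\star$ also beats each false model with probability tending to one. There are finitely many models, which completes the proof. ∎
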